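\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\htau}{\hat{\bar{\tau}}}
\newcommand{\ulim}{\lim_{F\in\mathcal F:\,N_1,N_2\to\infty}}

\title{A leave-one-out proof of validity and optimality in post-selection inference for network structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
\citet{aam} construct a confidence interval for the density of connections between groups that are chosen after seeing the network. Their main result is that this interval is simultaneously valid and has the optimal order of width. The proof rests on Talagrand's concentration inequality, Grothendieck's inequality, and a random matrix bound derived from the contraction principle. We give a short, self-contained proof that uses none of the three. A leave-one-out argument bounds the largest estimation error by the errors in the agents' degrees, and a counting argument shows that Chebyshev's inequality supplies all the concentration needed. Under the same assumptions we obtain stronger conclusions: the interval's coverage tends to one, and the coverage of any competitor that contains the point estimate and is shorter by a universal factor tends to zero.
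\end{abstract}

\section{Introduction}

Homophily, core-periphery structure, and market segmentation are all measured by comparing densities of connections between groups of agents. When the same network is used to choose the groups and to estimate the densities, a search over groups can make noise look like structure. A confidence interval that allows for every possible search must account for the largest estimation error over exponentially many pairs of groups.

\citet{aam}, henceforth AAM, propose such an interval, called $CI_2$. Their main result has two halves. The interval covers all pairs of large groups simultaneously (their Proposition 2), and no valid collection of intervals containing the point estimates is narrower by more than a constant factor (their Proposition 4). Both halves concern the largest absolute block sum of the error matrix $\epsilon$. The scale of that maximum is $T$, the expected total Euclidean length of the rows and columns of $\epsilon$.

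We prove both halves from two observations. The first is that \emph{a row outside the best block has no influence on which block is best}. Write the best block sum as the sum of its full columns, minus the contributions of the excluded rows. Each excluded row is summed over a set of columns that can be computed without that row, so there is no selection bias left to control. One display then shows that the expected best block sum is at most half the expected total absolute error in the agents' degrees.

The second observation is that \emph{the fluctuations of the maximum are always negligible}. Its standard deviation is at most $s$, where $s^2$ is the total variance of the entries. For an $N\times N$ matrix of independent Bernoulli$(1/2)$ connections, $s=N/2$ and $T=N^{3/2}$. One might try to close the gap by keeping only one random row, but then the columns keep $T$ large: $s=\sqrt N/2$ and $T=(\sqrt N+N)/2$. Counting long rows and columns shows that $s=O(T^{2/3})$ along every sequence of models that AAM allow. Exponential tail bounds are therefore unnecessary.

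\subsection{Organization of the paper}

Section~\ref{sec:model} recalls the model and Section~\ref{sec:post} the coverage requirement. Section~\ref{sec:main} states the results, numbered as in AAM. Propositions~\ref{p2} and~\ref{p4} are the main result. For completeness we also prove Propositions~\ref{p1} and~\ref{p3}, which concern AAM's other interval $CI_1$. Section~\ref{sec:conclusion} summarizes, and Appendix~\ref{app} contains all proofs.

\subsection{Related work}

The closest work is AAM, which contains the only earlier proof of these results that we know. The intervals, assumptions, matrix norms, and reduction to a restricted cut norm are theirs. Their proof uses nine lemmas. For the upper bound, they refine a norm comparison of \citet{an} and apply Theorem 3 of \citet{gt}. That theorem, like the earlier cut-norm estimate of \citet{rv}, is proved by symmetrization and the contraction principle \citep[Theorem 4.12]{lt}. The same tools appear in recent work on sampling for Max-Cut \citep{bk,he}. For the lower bound, AAM use Grothendieck's inequality with the constant of \citet{krivine}. They control deviations in both directions with the inequality of \citet{kr}, and their optimality proof treats large and small values of $T/s$ separately.

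Our Lemma~\ref{loo} replaces the contraction argument. We have not seen this inequality elsewhere, but the principle that deleting an inactive observation leaves an optimum unchanged is old. It underlies the leave-one-out bound for support vectors \citep[see][]{vapnik} and the sampling lemma of \citet{gw}. Our Lemma~\ref{small} removes the need for Talagrand's inequality and for the two cases. Its deterministic step is a counting version of the mixed-norm estimate behind the $4/3$ inequality of \citet{littlewood}.

The remaining ingredients are known, and we prove them in full. Lemma~\ref{major} uses the choice of groups that AAM make for i.i.d.\ entries in proving their Proposition 3. We observe that it works for every model, which makes Grothendieck's inequality unnecessary. Lemma~\ref{mz} is the first-moment inequality of \citet{mz}, proved with the classical fourth-moment argument; its upper half is also part of AAM's Lemma 4. Lemma~\ref{var} is a special case of the Efron--Stein inequality \citep[see][Section 3.1]{blm}. Our proofs of Propositions~\ref{p1} and~\ref{p3} follow AAM's ideas in shorter form. The union bound in the first is standard; see also Lemma 4.1 of \citet{gv}.

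\section{Model and inference problem}\label{sec:model}

\subsection{Model}

A network is an $N_1\times N_2$ random matrix $Y$. A \emph{random graph model} $F=\{F_{ij}\}$ lists the distributions of its entries, and $\mathcal F$ is a class of such models, of varying dimensions.

\begin{assumption}\label{a1}
There is a constant $B\in(0,\infty)$ such that, for every $F\in\mathcal F$, the entries $Y_{ij}\sim F_{ij}$ are independent under $\PP_F$ and take values in $[-B,B]$.
\end{assumption}

AAM interpret $\PP_F$ as the law of $Y$ conditional on latent variables. Their propositions are statements about $\PP_F$, so the conditioning plays no role below. We drop the subscript $F$ from expectations and write $\mu_{ij}:=\E Y_{ij}$, $\epsilon_{ij}:=Y_{ij}-\mu_{ij}$, and $\sigma_{ij}^2:=\E\epsilon_{ij}^2$. The two scales from the introduction are
\[
s:=\Big(\sum_{i,j}\sigma_{ij}^2\Big)^{1/2},\qquad T:=\E\|\epsilon\|_\dagger,
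\]
where
\[
\|X\|_\dagger:=\sum_i\Big(\sum_jX_{ij}^2\Big)^{1/2}+\sum_j\Big(\sum_iX_{ij}^2\Big)^{1/2}.
\]
Limits are uniform over the class. That is, $\ulim a(F)=a$ means that $a(F_\ell)\to a$ along every \emph{asymptotic sequence}, by which we mean a sequence $F_\ell\in\mathcal F$ with $\min(N_1,N_2)\to\infty$.

\subsection{Inference problem}

For $t\in\{1,2\}$, a group is a subset $g_t$ of $[N_t]:=\{1,\dots,N_t\}$, with size $m_t$. For a matrix $X$, let $X[g_1,g_2]:=\sum_{i\in g_1,j\in g_2}X_{ij}$ denote the block sum. For nonempty groups, the density of connections, its estimator, and the average variance are
\[
\theta(g_1,g_2):=\frac{\mu[g_1,g_2]}{m_1m_2},\quad
\hat\theta(g_1,g_2):=\frac{Y[g_1,g_2]}{m_1m_2},\quad
\sigma(g_1,g_2)^2:=\frac{\sum_{i\in g_1,j\in g_2}\sigma_{ij}^2}{m_1m_2}.
\]
The goal is to cover $\theta$ at a pair of groups that may depend on $Y$.

\section{Post-selection inference}\label{sec:post}

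Fix $c\in(0,1/2]$ and let $\mathcal G_c$ contain the pairs of groups with $m_1\ge cN_1$ and $m_2\ge cN_2$. Consider a collection $I=\{I(g_1,g_2)\}_{(g_1,g_2)\in\mathcal G_c}$ of intervals whose endpoints are measurable functions of $Y$. Its simultaneous coverage event and its rescaled width are
\[
\mathcal C(I):=\bigcap_{(g_1,g_2)\in\mathcal G_c}\{\theta(g_1,g_2)\in I(g_1,g_2)\},\qquad
W(I):=\max_{(g_1,g_2)\in\mathcal G_c}m_1m_2|I(g_1,g_2)|,
\]
where $|\cdot|$ is length. The collection is \emph{simultaneously valid} at level $1-\alpha$ if $\liminf\PP_F(\mathcal C(I))\ge1-\alpha$ along every asymptotic sequence. It is then valid for any rule that selects a pair from $\mathcal G_c$.

Define the restricted cut norm $\|X\|_{\square;c}:=\max_{(g_1,g_2)\in\mathcal G_c}|X[g_1,g_2]|$, and let $\|X\|_\square$ be the same maximum over all pairs. These norms govern coverage because
\begin{equation}\label{error}
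m_1m_2\big(\hat\theta(g_1,g_2)-\theta(g_1,g_2)\big)=\epsilon[g_1,g_2].
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Two confidence intervals}

Fix $\alpha\in(0,1)$. AAM's intervals, the first of which follows \citet{berk}, are
\begin{align*}
CI_1(g_1,g_2)&:=\hat\theta(g_1,g_2)\pm K_1(\alpha)\,\hat\sigma(g_1,g_2)/\sqrt{m_1m_2},\\
CI_2(g_1,g_2)&:=\hat\theta(g_1,g_2)\pm\big[\htau+K_2(\alpha)\hat V\big]/(m_1m_2).
\end{align*}
Here $K_1(\alpha):=\sqrt{1.39(N_1+N_2)-2\ln(\alpha/2)}$ and $K_2(\alpha):=\sqrt{-2\ln\alpha}$. The statistics $\hat\sigma(g_1,g_2)$, $\htau$, and $\hat V$ estimate $\sigma(g_1,g_2)$,
\[
\bar\tau:=1.01\,T+0.25\,s,\qquad\text{and}\qquad V:=\sqrt{4BT+s^2+Bs}.
\]

\subsection{Assumptions}

The next assumption keeps the noise from vanishing. It has a weak and a strong form.

\begin{assumption}\label{a2}
Along every asymptotic sequence,
\begin{itemize}
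\item[w.] $s\to\infty$;
\item[s.] $\sqrt{\min(N_1,N_2)}\,\min_{(g_1,g_2)\in\mathcal G_c}\sigma(g_1,g_2)\to\infty$.
\end{itemize}
\end{assumption}

The last assumption is consistency of the estimators. AAM state it with a deterministic tolerance $r\to0$, which implies the form used here.

\begin{assumption}\label{a3}
Along every asymptotic sequence,
\begin{itemize}
\item[i.] $\max_{(g_1,g_2)\in\mathcal G_c}|\hat\sigma(g_1,g_2)/\sigma(g_1,g_2)-1|\to_p0$;
\item[ii.] $\htau/\bar\tau\to_p1$;
\item[iii.] $\hat V/V\to_p1$.
\end{itemize}
\end{assumption}

\subsection{Results}

Each proposition below implies the proposition of AAM with the same number.

\subsubsection{Simultaneous inference results}

\begin{proposition}\label{p1}
Under Assumptions~\ref{a1}, \ref{a2}(s), and \ref{a3}(i), for every $\alpha\in(0,1)$,
\[
\ulim\PP_F\big(\mathcal C(CI_1)\big)=1.
\]
\end{proposition}

\begin{proposition}\label{p2}
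Under Assumptions~\ref{a1}, \ref{a2}(w), and \ref{a3}(ii)--(iii), for every $\alpha\in(0,1)$,
\[
\ulim\PP_F\big(\mathcal C(CI_2)\big)=1.
\]
This remains true if the term $K_2(\alpha)\hat V$ is deleted, and if $\mathcal G_c$ is enlarged to all pairs of nonempty groups.
\end{proposition}

AAM conclude that the lower limits are at least $1-\alpha$. Our proof of Proposition~\ref{p2} shows that the largest block sum has mean at most $T$ and standard deviation $o(T)$. The margin of $0.01\,T$ already built into $\bar\tau$ absorbs the fluctuations.

\begin{remark}
Proposition~\ref{p2} is asymptotic, and is not advice to omit $\hat V$ in a finite network. Our argument gives polynomial tail bounds. It does not recover the exponential bounds of AAM's auxiliary Lemma 9, which the propositions do not require.
\end{remark}

\subsubsection{Optimality results}

\begin{proposition}\label{p3}
Suppose Assumptions~\ref{a1} and \ref{a3}(i) hold, and that $\mathcal F$ contains an asymptotic sequence in which all entries have one fixed nondegenerate distribution. Let $I(g_1,g_2)=\hat\theta(g_1,g_2)\pm K\hat\sigma(g_1,g_2)/\sqrt{m_1m_2}$, where $K=K(N_1,N_2,\alpha)\ge0$ is deterministic and $\limsup K/\sqrt{N_1+N_2}<1/\sqrt{8\pi}$. Then $\PP_F(\mathcal C(I))\to0$ along that sequence.
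\end{proposition}

\begin{proposition}\label{p4}
Suppose Assumptions~\ref{a1}, \ref{a2}(w), and \ref{a3}(ii) hold. Let $I$ be any collection with $\hat\theta(g_1,g_2)\in I(g_1,g_2)$ for all $(g_1,g_2)\in\mathcal G_c$. Then
\begin{equation}\label{opt}
\ulim\PP_F\Big(\mathcal C(I)\cap\{W(I)\le\htau/14\}\Big)=0.
\end{equation}
In particular, let $\alpha,\delta'\in(0,1)$ and
\[
c^*(\alpha):=\frac{\big(2\ln(1+\sqrt2)\big)^2}{9\pi\big(1.01\pi\sqrt{648}\sqrt{-\ln(1-\alpha)}+4.54\ln(1+\sqrt2)\big)}.
\]
If $W(I)\le(1-\delta')c^*(\alpha)\htau$ almost surely whenever $\min(N_1,N_2)$ is large enough, then $\ulim\PP_F(\mathcal C(I))=0$.
\end{proposition}

The constant $c^*(\alpha)$ is AAM's, and their conclusion is that the upper limit of the coverage probability is below $1-\alpha$. For comparison, $c^*(0.05)\approx0.0049$, while $1/14\approx0.071$. The proof needs only two pairs of groups. In each, one group contains everybody, and the other contains the agents whose degree errors have the more common sign.

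\begin{remark}
Propositions~\ref{p2} and~\ref{p4} give rate optimality in the supremum norm. Lemma~\ref{small} implies $V=o(\bar\tau)$, so the longest interval in $CI_2$ has length at most $(2+o_p(1))\htau/(c^2N_1N_2)$. By \eqref{opt}, outside an event of vanishing probability, a collection that contains the point estimates and covers simultaneously includes an interval longer than $\htau/(14N_1N_2)$. The limiting ratio $28/c^2$ of these bounds does not depend on $\alpha$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The worst error that a search over groups can produce is determined, asymptotically and within a factor of two, by the expected absolute errors in the agents' degrees. This is display~\eqref{sandwich} below. The validity and the optimality of AAM's interval follow from its two sides, and neither side needs empirical process theory.

\appendix

\section{Proof of claims}\label{app}

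\subsection{Terminology and notation}

Assumption~\ref{a1} holds throughout, so the entries of $\epsilon$ are independent, have mean zero, and satisfy $|\epsilon_{ij}|\le2B$. All limits are taken along an arbitrary asymptotic sequence. For an $N_1\times N_2$ matrix $X$, let
\[
M(X):=\max_{g_1\subseteq[N_1],\,g_2\subseteq[N_2]}X[g_1,g_2],\qquad
\|X\|_\spadesuit:=\sum_i\Big|\sum_jX_{ij}\Big|+\sum_j\Big|\sum_iX_{ij}\Big|,
\]
where empty groups are allowed in the maximum. Then $\|X\|_\square=\max\{M(X),M(-X)\}$, and $\|\epsilon\|_\spadesuit$ is the total absolute error in the degrees.

Write $x_+:=\max(x,0)$ and $x_-:=\max(-x,0)$. A mean-zero variable $U$ satisfies $\E U_+=\E U_-=\frac12\E|U|$. If $U_1,\dots,U_n$ are independent with mean zero, then for each fixed $A\subseteq[n]$,
\begin{equation}\label{jensen}
\E\Big|\sum_{k\in A}U_k\Big|\le\E\Big|\sum_{k\in[n]}U_k\Big|.
\end{equation}
This is Jensen's inequality, since the first sum is a conditional expectation of the second.

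\subsection{Lemmas}

\subsubsection{Lemmas relating matrix norms}

The first lemma is the leave-one-out bound.

\begin{lemma}\label{loo}
$\E M(\epsilon)$ and $\E M(-\epsilon)$ are both at most $\frac12\E\|\epsilon\|_\spadesuit$.
\end{lemma}

\begin{proof}
List the pairs of groups in a fixed order. Let $(G_1,G_2)$ be the first pair that maximizes $\epsilon[g_1,g_2]$. For each row $i$, let $(G_1^i,G_2^i)$ be the first maximizer among the pairs with $i\notin g_1$. This restricted problem does not involve row $i$, so $G_2^i$ is independent of row $i$. If $i\notin G_1$, then $(G_1,G_2)$ is also the first maximizer of the restricted problem, so $G_2^i=G_2$. Hence
\[
M(\epsilon)=\sum_{j\in G_2}\sum_{i\in[N_1]}\epsilon_{ij}-\sum_{i\notin G_1}\sum_{j\in G_2^i}\epsilon_{ij}
\le\sum_{j\in[N_2]}\Big(\sum_{i\in[N_1]}\epsilon_{ij}\Big)_++\sum_{i\in[N_1]}\Big(\sum_{j\in G_2^i}\epsilon_{ij}\Big)_-.
\]
On the right, the term for column $j$ has mean $\frac12\E|\sum_i\epsilon_{ij}|$. Conditioning on $G_2^i$ and using \eqref{jensen}, the term for row $i$ has mean at most $\frac12\E|\sum_j\epsilon_{ij}|$. Summing gives the bound for $\epsilon$, and the same argument applies to $-\epsilon$.
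\end{proof}

The second lemma is a deterministic bound in the other direction.

\begin{lemma}\label{major}
Every matrix $X$ satisfies $\|X\|_\spadesuit\le4\|X\|_{\square;c}+2\big|\sum_{i,j}X_{ij}\big|$.
\end{lemma}

\begin{proof}
Split the rows into those with nonnegative sum and those with negative sum. Let $g_1$ be a part with at least $N_1/2$ rows, and let $g_2=[N_2]$. Then $(g_1,g_2)\in\mathcal G_c$ and
\[
\sum_i\Big|\sum_jX_{ij}\Big|=\Big|2X[g_1,g_2]-\sum_{i,j}X_{ij}\Big|\le2\|X\|_{\square;c}+\Big|\sum_{i,j}X_{ij}\Big|.
\]
Add the corresponding inequality for the columns.
\end{proof}

The third lemma converts degree errors to the scale $T$.

\begin{lemma}\label{mz}
$T/(2\sqrt3)\le\E\|\epsilon\|_\spadesuit\le2T$.
\end{lemma}

\begin{proof}
Let $U=(U_k)$ be a row or column of $\epsilon$, and fix signs $\xi_k\in\{-1,1\}$. Splitting the indices by sign and using \eqref{jensen} gives $\E|\sum\xi_kU_k|\le2\E|\sum U_k|$. The same bound applies with $\xi_kU_k$ in place of $U_k$, so
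\begin{equation}\label{signs}
\tfrac12\E\Big|\sum\xi_kU_k\Big|\le\E\Big|\sum U_k\Big|\le2\E\Big|\sum\xi_kU_k\Big|.
\end{equation}
Now draw the signs uniformly and independently. For a fixed vector $u$, the sum $R=\sum\xi_ku_k$ has $\E R^2=\|u\|_2^2$ and $\E R^4\le3\|u\|_2^4$. H\"older's inequality gives $(\E R^2)^3\le(\E|R|)^2\,\E R^4$ and $(\E|R|)^2\le\E R^2$, so $\|u\|_2/\sqrt3\le\E|R|\le\|u\|_2$. Averaging \eqref{signs} over the signs therefore yields
\[
\frac{\E\|U\|_2}{2\sqrt3}\le\E\Big|\sum U_k\Big|\le2\E\|U\|_2.
\]
Sum over all rows and columns.
\end{proof}

\subsubsection{Lemmas describing concentration results}

The only concentration result we need is a variance bound.

\begin{lemma}\label{var}
If a real function $f$ on matrices is $L$-Lipschitz in each entry separately, then $\Var f(\epsilon)\le L^2s^2$.
\end{lemma}

\begin{proof}
Number the entries $\epsilon_1,\epsilon_2,\dots$ and let $f_k:=\E[f(\epsilon)\mid\epsilon_1,\dots,\epsilon_k]$. Condition on the first $k-1$ entries. By independence, $f_k=h(\epsilon_k)$ for an $L$-Lipschitz function $h$, and $f_{k-1}$ is its mean. The conditional second moment of $f_k-f_{k-1}$ is thus
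\[
\Var h(\epsilon_k)\le\E\big(h(\epsilon_k)-h(0)\big)^2\le L^2\E\epsilon_k^2.
\]
Martingale increments are orthogonal, so summing over $k$ proves the claim.
\end{proof}

The next lemma shows that this variance is negligible.

\begin{lemma}\label{small}
Under Assumption~\ref{a2}(w), $T\to\infty$ and $s=O(T^{2/3})$. In particular, $s/T\to0$.
\end{lemma}

\begin{proof}
Let $a_i$ and $b_j$ be the Euclidean lengths of the rows and columns of $\epsilon$, with totals $a$ and $b$, so that $a+b=\|\epsilon\|_\dagger$. Take $t\ge3B$. The rows with $a_i\le t$ contribute at most $ta$ to $\sum_{i,j}\epsilon_{ij}^2$, and the columns with $b_j\le t$ contribute at most $tb$. At most $a/t$ rows and $b/t$ columns remain. Therefore
\[
\sum_{i,j}\epsilon_{ij}^2\le t(a+b)+4B^2\frac{ab}{t^2}\le t\|\epsilon\|_\dagger+\frac{B^2}{t^2}\|\epsilon\|_\dagger^2.
\]
The norm $\|\cdot\|_\dagger$ is $2$-Lipschitz in each entry, so $\E\|\epsilon\|_\dagger^2\le T^2+4s^2$ by Lemma~\ref{var}. Taking expectations and using $4B^2/t^2\le1/2$ gives
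\[
s^2\le2tT+2B^2T^2/t^2.
\]
With $t=3B$, this shows that $s\to\infty$ forces $T\to\infty$. We may then eventually take $t=T^{1/3}$, which gives $s^2\le2(1+B^2)T^{4/3}$.
\end{proof}

The last lemma assembles these bounds.

\begin{lemma}\label{both}
We have
\begin{equation}\label{sandwich}
\tfrac14\E\|\epsilon\|_\spadesuit-O_p(s)\le\|\epsilon\|_{\square;c}\le\|\epsilon\|_\square\le\tfrac12\E\|\epsilon\|_\spadesuit+O_p(s).
\end{equation}
Under Assumptions~\ref{a2}(w) and \ref{a3}(ii), with probability tending to one,
\begin{equation}\label{event}
\htau/14<\|\epsilon\|_{\square;c}\le\|\epsilon\|_\square<\htau.
\end{equation}
\end{lemma}

\begin{proof}
Each of $M(\epsilon)$, $M(-\epsilon)$, and $\|\epsilon\|_{\square;c}$ is $1$-Lipschitz in each entry. By Lemma~\ref{var} and Chebyshev's inequality, each is within $O_p(s)$ of its mean. The first two means are at most $\frac12\E\|\epsilon\|_\spadesuit$ by Lemma~\ref{loo}. The third is at least $\frac14\E\|\epsilon\|_\spadesuit-s/2$ by Lemma~\ref{major}, since $\E|\sum_{i,j}\epsilon_{ij}|\le s$. This proves \eqref{sandwich}.

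Divide \eqref{sandwich} by $T$ and apply Lemmas~\ref{mz} and~\ref{small} to get
\[
\frac1{8\sqrt3}-o_p(1)\le\frac{\|\epsilon\|_{\square;c}}T\le\frac{\|\epsilon\|_\square}T\le1+o_p(1).
\]
Lemma~\ref{small} and Assumption~\ref{a3}(ii) also give $\htau/T\to_p1.01$. Since $1<1.01$ and $1.01\cdot8\sqrt3<14$, \eqref{event} follows.
\end{proof}

\subsection{Propositions}

\begin{proof}[Proof of Proposition~\ref{p1}]
Let $N:=N_1+N_2$ and fix $\kappa>0$ with $2\ln2<\kappa^2<1.39$. For a pair in $\mathcal G_c$, put $v:=\sqrt{m_1m_2}\,\sigma(g_1,g_2)$ and $\lambda:=\kappa\sqrt N/v$. Since $m_1m_2/N\ge c^2\min(N_1,N_2)/2$, Assumption~\ref{a2}(s) gives $\lambda\to0$ uniformly over $\mathcal G_c$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ and independence imply $\E\exp(\pm\lambda\epsilon[g_1,g_2])\le\exp(\lambda^2v^2e^{2B\lambda}/2)$. By Markov's inequality,
\[
\PP_F\big(|\epsilon[g_1,g_2]|>\kappa\sqrt N\,v\big)\le2\exp\big\{-\kappa^2N\big(1-e^{2B\lambda}/2\big)\big\}=2\exp\big\{-(\kappa^2/2-o(1))N\big\}.
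\]
There are at most $2^N$ pairs and $\kappa^2/2>\ln2$, so with probability tending to one none of these events occurs. By Assumption~\ref{a3}(i) and $K_1(\alpha)^2\ge1.39N$, with probability tending to one we also have $\kappa\sqrt N\,v\le K_1(\alpha)\sqrt{m_1m_2}\,\hat\sigma(g_1,g_2)$ for all pairs in $\mathcal G_c$. Coverage follows from \eqref{error}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
With probability tending to one, \eqref{event} holds by Lemma~\ref{both} and $\hat V\ge0$ by Assumption~\ref{a3}(iii). Then \eqref{error} gives, for all nonempty groups,
\[
m_1m_2\big|\hat\theta(g_1,g_2)-\theta(g_1,g_2)\big|\le\|\epsilon\|_\square<\htau\le\htau+K_2(\alpha)\hat V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p3}]
Work along the given sequence and let $\sigma_0^2>0$ be the common variance, so that $s=\sigma_0\sqrt{N_1N_2}$. The standardized row and column sums are asymptotically standard normal. They have unit variance and so are uniformly integrable, which means that their absolute means tend to $\sqrt{2/\pi}$. Hence $\E\|\epsilon\|_\spadesuit=(1+o(1))\sqrt{2/\pi}\,s(\sqrt{N_1}+\sqrt{N_2})$, and \eqref{sandwich} gives
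\[
\|\epsilon\|_{\square;c}\ge(1-o_p(1))\,s\sqrt{N_1+N_2}/\sqrt{8\pi}.
\]
On $\mathcal C(I)$, \eqref{error} and Assumption~\ref{a3}(i) give $\|\epsilon\|_{\square;c}\le(1+o_p(1))Ks$. By the hypothesis on $K$, the probability that both bounds hold tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p4}]
On $\mathcal C(I)$, every interval contains both $\theta$ and $\hat\theta$, so \eqref{error} gives $W(I)\ge\|\epsilon\|_{\square;c}$. The event in \eqref{opt} therefore implies $\|\epsilon\|_{\square;c}\le\htau/14$, which has vanishing probability by Lemma~\ref{both}. The second claim follows from the first because
\[
0<c^*(\alpha)<\frac{4\ln(1+\sqrt2)}{4.54\cdot9\pi}<\frac1{9\pi}<\frac1{14}.\qedhere
\]
\end{proof}

\end{document}
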